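\documentclass[12pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Dint}{\Delta^{\circ}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{On the exact learning rate for global convergence\\ of a geometrical algorithm for statistical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm that computes a projection in a dually flat manifold by correcting violations of the Pythagorean relation. Akaho, Hino and Murata proved its local stability under a learning rate bound that contains a factor $1/K$, where $K$ is the number of basis points. We find the exact threshold for local stability. Our main result is that, for the sigmoidal update, the worst value of this threshold over all data points is also the exact threshold for global convergence. Up to and including that value, the algorithm converges for every data point and all positive initial weights, even if the solution lies on the boundary. For m-mixtures of discrete distributions, the best universal learning rate is $2$ for every $K$. For e-mixtures we give a sharp bound free of $K$, and show that no universal rate exists.
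\end{abstract}

\section{Introduction}

Many estimation problems ask for the point of a model that is closest to a data point in the sense of a divergence. In information geometry, this point is characterized by a generalized Pythagorean theorem \cite{amari}. Takano et al.\ \cite{takano} turned the characterization into an algorithm for nonparametric e-mixture estimation. It multiplies the weight of each basis point by $f(\gamma_k)$, where $\gamma_k$ is the error in a Pythagorean relation and $f$ is an increasing function. Only values of the divergence are required.

Akaho, Hino and Murata \cite{ahm} extended the algorithm to dually flat manifolds, with a sigmoid as the standard choice of $f$, and analyzed its convergence. Their main theorem (Theorem 8 of the arXiv version) says that a positive optimal weight vector $w^*$ is locally stable if
\begin{equation}\label{eq:old}
 f'(0)<\frac{2}{K\max_k w_k^*(1-w_k^*)\,g_k(w^*)},
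\end{equation}
where $g_k$ is the Fisher information along the line through the $k$-th basis point. They asked for a better bound when $K>2$. Their theorem does not cover initial weights far from $w^*$, or solutions on the boundary. Global results are known for the related exponentiated gradient method, through relative smoothness \cite{bbt,lfn,cdfs}. In terms of the curvature constant $\Lambda$ defined below, they allow learning rates up to $1/\Lambda$, and they do not cover the sigmoid.

This paper makes two contributions. First, we replace (\ref{eq:old}) by the exact local threshold, for a general function $f$. It is always larger than (\ref{eq:old}), by a factor between $K/(K-1)$ and $K$. Second, and mainly, we prove that the sigmoidal algorithm converges globally whenever
\[
 f'(0)\le 2/\Lambda .
\]
For affinely independent basis points this condition is also necessary for convergence at all data points. The proof uses a Lyapunov function obtained by adding an explicit third order correction to the divergence.

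\section{Geometrical algorithm}

\subsection{Projection in a statistical manifold}

Let $S$ be a dually flat manifold with dual affine coordinates $\theta$ and $\eta$. We assume that $\eta$ ranges over an open convex subset of $\R^d$, on which the potential $\phi(\eta)$ is smooth and has a positive definite Hessian $G$. Then $\theta=\partial\phi/\partial\eta$, and the canonical divergence is
\[
 D(p,q)=\phi(\eta(p))-\phi(\eta(q))-\ip{\theta(q)}{\eta(p)-\eta(q)} .
\]
In an exponential family, either the expectation parameter or the natural parameter may serve as $\eta$. The first choice gives $D(p,q)=\KL(p\|q)$, and the second gives $D(p,q)=\KL(q\|p)$, where $\KL$ is the Kullback--Leibler divergence.

Fix basis points $p_1,\dots,p_K\in S$, not all equal. We call them \emph{independent} if $\eta(p_1),\dots,\eta(p_K)$ are affinely independent. Let $\Delta\subset\R^K$ be the probability simplex, $e_1,\dots,e_K$ its vertices, and $\Dint$ the set of its positive vectors. For $w\in\Delta$, define $q_w\in S$ by
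\[
 \eta(q_w)=\sum_{k=1}^K w_k\,\eta(p_k).
\]
Given a data point $q\in S$, we want to minimize
\[
 F(w)=D(q_w,q),\qquad w\in\Delta .
\]
Denote the minimum by $F^*$. By strict convexity of $\phi$, all optimal weights represent the same point $q^*$, which we call the \emph{projection} of $q$. If there is an optimal weight in $\Dint$, as assumed in \cite{ahm}, then $q^*$ is the orthogonal projection onto the autoparallel submanifold spanned by the basis points.

\subsection{Geometrical algorithm for projection}

The error in the Pythagorean relation for the triangle $p_k,q_w,q$ is
\begin{equation}\label{eq:gamma}
\begin{aligned}
 \gamma_k(w)&=D(q_w,q)+D(p_k,q_w)-D(p_k,q)\\
 &=\ip{\theta(q_w)-\theta(q)}{\eta(q_w)-\eta(p_k)} .
\end{aligned}
\end{equation}
It depends on $w$ only through $q_w$, and we write $\gamma_k^*$ for its value at $q^*$. Let $f$ be a continuous, positive, strictly increasing function with $f(0)=1$. Algorithm A($K$) of \cite{ahm} starts from $w^{(0)}\in\Dint$ and iterates
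\begin{equation}\label{eq:alg}
 w^{(t+1)}=T(w^{(t)}),\qquad
 T_k(w)=\frac{w_kf(\gamma_k(w))}{Z(w)},\qquad
 Z(w)=\sum_{l}w_lf(\gamma_l(w)).
\end{equation}
The map $T$ is continuous on $\Delta$ and preserves $\Dint$. We call $f'(0)$ the \emph{learning rate}. The sigmoid proposed in \cite{ahm} is
\begin{equation}\label{eq:sigmoid}
 f(\gamma)=\frac{2}{1+e^{-\beta\gamma}}=1+\tanh\frac{\beta\gamma}{2},
 \qquad f'(0)=\frac\beta2>0 .
\end{equation}

The following elementary facts will be used throughout. The connection between $\gamma_k$ and the gradient of $F$ was observed in \cite{ahm}.

\begin{lemma}\label{lem:basic}
For $w,z\in\Delta$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_k w_k\gamma_k(w)=0$.
\item[(b)] $F(w)-F(z)\le\sum_k z_k\gamma_k(w)$.
\item[(c)] $q_w=q^*$ if and only if $\gamma_k(w)\le0$ for all $k$.
\item[(d)] $F(w)-F^*=D(q_w,q^*)+\sum_k w_k|\gamma_k^*|$.
\end{enumerate}
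\end{lemma}

\begin{proof}
By (\ref{eq:gamma}), the derivative of $F$ at $w$ in the direction $z-w$ is
\begin{equation}\label{eq:dF}
 \ip{\theta(q_w)-\theta(q)}{\eta(q_z)-\eta(q_w)}=-\sum_kz_k\gamma_k(w).
\end{equation}
Taking $z=w$ gives (a), and convexity of $F$ gives (b) and (c). By the definition of $D$, the left hand side of (\ref{eq:dF}) equals $F(z)-F(w)-D(q_z,q_w)$. Choosing $w$ optimal and renaming $z$ gives (d).
\end{proof}

\section{Local stability analysis}

We begin with the linearization of the algorithm, which identifies the constant in the main theorem. This is the usual way to analyze a multiplicative iteration locally; see \cite{yu} for the Arimoto--Blahut algorithm.

\subsection{Behavior of $\gamma_k$}

Let $\Tan=\{v\in\R^K:\sum_kv_k=0\}$. Each $w\in\Dint$ defines two symmetric bilinear forms on $\Tan$,
\[
 \ip{u}{v}_w=\sum_k\frac{u_kv_k}{w_k},\qquad
 H_w(u,v)=\Big\langle\sum_ku_k\eta(p_k),\;G(\eta(q_w))\sum_kv_k\eta(p_k)\Big\rangle .
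\]
The first is the Fisher metric of the simplex, with norm $\|\cdot\|_w$. The second is induced by the metric of $S$, and it is the Hessian of $F$. Differentiating (\ref{eq:gamma}) in the direction $v\in\Tan$, we get
\begin{equation}\label{eq:dgamma}
 \partial_v\gamma_k(w)=-H_w(e_k-w,v)-\sum_lv_l\gamma_l(w).
\end{equation}
Define $A_w:\Tan\to\Tan$ by $(A_wv)_k=w_kH_w(e_k-w,v)$. Since $\ip{u}{A_wv}_w=H_w(u,v)$, this operator is self-adjoint and positive semidefinite. It is positive definite if the basis points are independent. We introduce its largest eigenvalue and the supremum of that eigenvalue,
\begin{equation}\label{eq:Lambda}
 \lambda(w)=\max_{v\in\Tan\setminus\{0\}}\frac{H_w(v,v)}{\|v\|_w^2},
 \qquad
 \Lambda=\sup_{w\in\Dint}\lambda(w).
\end{equation}
The form $H_w$ is bounded on $\Delta$ and $\|v\|_w^2\ge\sum_kv_k^2$, so $0<\Lambda<\infty$. Note that $\Lambda$ depends on the basis points but not on $q$.

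\subsection{The exact condition for local stability}

We call a fixed point $w^*\in\Dint$ \emph{locally stable} if there is $\rho<1$ such that $\|T(w)-w^*\|_{w^*}\le\rho\|w-w^*\|_{w^*}$ for all $w$ near $w^*$. We call it \emph{unstable} if it has a neighborhood $U$ that is left by orbits starting arbitrarily close to $w^*$.

\begin{theorem}\label{th:local}
Suppose that the basis points are independent, the optimal weight $w^*$ is in $\Dint$, and $f'(0)$ exists and is positive. Then $w^*$ is locally stable if $f'(0)<2/\lambda(w^*)$, and unstable if $f'(0)>2/\lambda(w^*)$. In the latter case, if $f$ is $C^1$, we can choose $U$ so that the points whose orbits stay in $U$ form a Lebesgue null set.
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic}(a),(c) give $\gamma_k(w^*)=0$ for all $k$. By (\ref{eq:dgamma}), the derivative of $Z$ at $w^*$ vanishes, and the derivative of $T$ is $M=I-f'(0)A_{w^*}$. If $f'(0)\lambda(w^*)<2$, the self-adjoint operator $M$ has norm less than $1$, which proves stability.

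Let $f'(0)\lambda(w^*)>2$. Split $\Tan=\Tan_1\oplus\Tan_2$, where $\Tan_1\ne\{0\}$ is spanned by the eigenvectors of $M$ with eigenvalues of modulus greater than $1$, and $\Tan_2$ by the others. Let $r>1$ be the smallest modulus on $\Tan_1$, let $\kappa=(r-1)/2$, and put $|v|=\max(\|v_1\|_{w^*},\|v_2\|_{w^*})$ for $v=v_1+v_2$. For $w$ in a small closed ball $U$ around $w^*$ and $z=w^*$, we have
\[
 |T(w)-T(z)-M(w-z)|\le\kappa|w-z| .
\]
If $f$ is $C^1$, we can arrange this for all $w,z\in U$. Suppose that $v=w-z\neq0$ satisfies $|v_1|\ge|v_2|$. Then $v'=T(w)-T(z)$ satisfies
\[
 |v_1'|\ge(r-\kappa)|v_1|=(1+\kappa)|v_1|\ge|v_2'| .
\]
By induction, the orbits of $w$ and $z$ cannot both stay in $U$. With $z=w^*$, this proves instability. In the $C^1$ case, the closed set of points whose orbits stay in $U$ meets each translate of $\Tan_1$ at most once. It is null by Fubini's theorem.
\end{proof}

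To compare this with (\ref{eq:old}), parametrize the line through $w$ and $e_k$ by its $k$-th coordinate. The Fisher information at $w$ along this line is $g_k(w)=H_w(e_k-w,e_k-w)/(1-w_k)^2$.

\begin{proposition}\label{prop:compare}
Let $\mu(w)=\max_kw_k(1-w_k)g_k(w)$. Then $\mu(w)\le\lambda(w)\le(K-1)\mu(w)$. Hence $2/\lambda(w^*)$ exceeds the bound in (\ref{eq:old}) by a factor between $K/(K-1)$ and $K$.
\end{proposition}

\begin{proof}
For the lower bound, take $v=e_k-w$ in (\ref{eq:Lambda}) and use $\|e_k-w\|_w^2=(1-w_k)/w_k$. For the upper bound, write $A_wv=\sum_kw_kH_w(e_k-w,v)(e_k-w)$. Then
\[
 \lambda(w)\le\operatorname{tr}A_w=\sum_kw_k(1-w_k)^2g_k(w)\le\mu(w)\sum_k(1-w_k)=(K-1)\mu(w).\qedhere
\]
\end{proof}

\section{Special case: discrete distribution}

We now evaluate $\Lambda$ when $S$ consists of the positive distributions on $\{1,\dots,n\}$. We write $p_{ki}$ for the probability of $i$ under $p_k$.

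\subsection{The case of e-projection}

If $\eta$ is the expectation parameter, then $q_w=\sum_kw_kp_k$ is an m-mixture, and
\[
 H_w(v,v)=\sum_i\frac{(\sum_kv_kp_{ki})^2}{\sum_kw_kp_{ki}} .
\]
Thus $\Lambda$ is the $\chi^2$ contraction coefficient of the channel $k\mapsto p_k$. The equality below is a case of the theorem of Ordentlich and Polyanskiy \cite{op} that such coefficients are determined by pairs of inputs, and we repeat their argument. The inequality is the classical bound by Dobrushin's coefficient.

\begin{proposition}\label{prop:e}
For the e-projection,
\begin{equation}\label{eq:Le}
 \Lambda=\max_{k\ne l}\sup_{0<s<1}s(1-s)\sum_i\frac{(p_{ki}-p_{li})^2}{sp_{ki}+(1-s)p_{li}}
 \le\max_{k\ne l}\frac12\sum_i|p_{ki}-p_{li}|<1 .
\end{equation}
For every $K\ge2$, there are independent basis points with $\Lambda$ arbitrarily close to $1$.
\end{proposition}

\begin{proof}
Let $\Lambda_2$ be the expression after the equality sign. Taking $v=e_k-e_l$ and $w\to se_k+(1-s)e_l$ in (\ref{eq:Lambda}) gives $\Lambda\ge\Lambda_2$. Conversely, fix $w$ and $v$, and put $u_k=v_k/w_k$. The function
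\[
 z\mapsto\sum_i\frac{(\sum_kz_ku_kp_{ki})^2}{\sum_kz_kp_{ki}}-\Lambda_2\sum_kz_ku_k^2
\]
is convex on the polytope $\{z\in\Delta:\sum_kz_ku_k=0\}$. Each vertex has at most two nonzero coordinates, so the function is nonpositive there by the definition of $\Lambda_2$. It is therefore nonpositive at $z=w$, which gives $\Lambda\le\Lambda_2$.

Write $x_+=\max(x,0)$. The first inequality in (\ref{eq:Le}) follows by summing
\[
 \frac{s(1-s)(a-b)^2}{sa+(1-s)b}\le(1-s)(a-b)_++s(b-a)_+\qquad(a,b>0),
\]
and the second holds because all $p_{ki}$ are positive. Finally, take $n=K$ and $p_k=(1-\epsilon)e_k+\epsilon(1/K,\dots,1/K)$ with $0<\epsilon<1$. At the uniform weight we have $A_w=(1-\epsilon)^2I$.
\end{proof}

In the last example $\lambda(w)=\mu(w)$, so the factor $K$ in Proposition \ref{prop:compare} is attained.

\subsection{The case of m-projection}

If $\eta$ is the natural parameter, then $q_w\propto\exp(\sum_kw_k\log p_k)$ is an e-mixture, and $H_w(v,v)$ is the variance of $\sum_kv_k\log p_k$ under $q_w$. Put
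\[
 R=\max_{k,l}\Big(\max_i\log\frac{p_{ki}}{p_{li}}-\min_i\log\frac{p_{ki}}{p_{li}}\Big).
\]
We estimate the variance by Popoviciu's inequality, as was done in \cite{ahm} for $K=2$.

\begin{proposition}\label{prop:m}
For the m-projection, $\Lambda\le R^2/16$. For every $R>0$, equality holds for some pair of basis points.
\end{proposition}

\begin{proof}
Any $v\in\Tan$ is $\|v\|_1/2$ times a convex combination of the vectors $e_k-e_l$. Hence the values of $\sum_kv_k\log p_k$ lie in an interval of length $R\|v\|_1/2$. The variance is at most a quarter of the squared length, and $\|v\|_1\le\|v\|_w$ by the Cauchy--Schwarz inequality. This proves the bound.

For equality, take $n=K=2$, $p_1\propto(e^{R/2},1)$ and $p_2\propto(1,e^{R/2})$. With $w=(1/2,1/2)$ and $v=e_1-e_2$, we have $H_w(v,v)=R^2/4$ and $\|v\|_w^2=4$.
\end{proof}

By this example and Theorem \ref{th:local}, no positive learning rate is locally stable for all m-projection problems. This gives a negative answer to the question in \cite[Sec.~4.2]{ahm}.

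\section{Global convergence for general $K$}

Theorem \ref{th:local} concerns only weights close to the solution. Our main theorem shows that, with the sigmoid, there is no further obstruction to convergence.

\begin{theorem}\label{th:main}
Let $f$ be the sigmoid (\ref{eq:sigmoid}).
\begin{enumerate}
\item[(i)] If $f'(0)\le2/\Lambda$, then $q_{w^{(t)}}\to q^*$ for every $q\in S$ and every $w^{(0)}\in\Dint$.
\item[(ii)] If $f'(0)<2/\Lambda$, then in addition $w^{(t)}$ converges to an optimal weight, and $F(w^{(t)})-F^*=o(1/t)$. The error $F(w^{(t)})-F^*$ decays geometrically if some optimal weight has support $\{k:\gamma_k^*=0\}$, in particular if some optimal weight is positive.
\item[(iii)] If $f'(0)>2/\Lambda$ and the basis points are independent, then there is $q\in S$, with a positive optimal weight, such that $q_{w^{(t)}}\not\to q^*$ for almost every $w^{(0)}\in\Dint$.
\end{enumerate}
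\end{theorem}

Parts (i) and (ii) do not require independence. The proof is given in the appendix. Its central step is that, under the condition in (i), the function
\begin{equation}\label{eq:V}
 V(w)=F(w)-\frac1\beta\sum_kw_k\,\chi\Big(\frac{\beta\gamma_k(w)}2\Big),
 \qquad
 \chi(x)=-\int_0^{\tanh x}\log(1-s^2)\,ds,
\end{equation}
never increases along the algorithm.

Propositions \ref{prop:e} and \ref{prop:m} turn the theorem into explicit rules.

\begin{corollary}
Consider discrete distributions and the sigmoid (\ref{eq:sigmoid}). For any $K$, any data point and any positive initial weight, the algorithm converges to the e-projection if $\beta\le4$, and to the m-projection if $\beta\le64/R^2$. Neither $4$ nor $64$ can be replaced by a larger constant, and $4$ is optimal for each fixed $K\ge2$.
\end{corollary}

\section{Discussion}

We comment on the relation to gradient methods, the choice of $f$, and the positivity of the weights.

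\subsection{Relation to the exponentiated gradient method}

For $f(\gamma)=e^{a\gamma}$, the iteration (\ref{eq:alg}) is the exponentiated gradient method \cite{kw}. The number $\Lambda$ is the smoothness constant of $F$ relative to negative entropy, in the sense of \cite{bbt,lfn}. That theory gives global convergence for $a\le1/\Lambda$, and the recent linear rates of \cite{cdfs} concern the same range. In \cite{bbt} the range is enlarged according to a symmetry coefficient of the divergence, but this coefficient is zero for entropy. Theorem \ref{th:main} reaches twice this learning rate with the sigmoid. On the other hand, the error bounds in \cite{bbt,lfn} are explicit at every step, whereas our rates in (ii) are asymptotic.

The usual descent estimate, Lemma \ref{lem:smooth} below, bounds the decrease of $F$ by a weighted average of
\begin{equation}\label{eq:delta}
 \delta(\gamma)=\gamma\,(f(\gamma)-1)-\Lambda\big(f(\gamma)\log f(\gamma)-f(\gamma)+1\big).
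\end{equation}
For the sigmoid with $f'(0)=2/\Lambda$, the expansion of $\delta$ starts with a cubic term, so $\delta$ changes sign. In the critical direction, however, one step approximately reverses the sign of $\gamma$, and consecutive cubic terms nearly cancel. The correction in (\ref{eq:V}) is designed to capture this cancellation.

\subsection{Other choices of the function $f$}

Theorem \ref{th:main} depends on the shape of $f$, and no condition on $f'(0)$ alone can ensure global convergence. For example, take $\phi(\eta)=\eta^2/2$ on $\R$, with $\eta(p_1)=1$, $\eta(p_2)=-1$ and $\eta(q)=0$. At $w=(3/4,1/4)$ we have $\gamma=(-1/4,3/4)$. If $f(3/4)=9f(-1/4)$, which is compatible with any positive $f'(0)$, the weights alternate between $(3/4,1/4)$ and $(1/4,3/4)$. One-dimensional population models show a similar dependence on shape: for several standard maps, local stability implies global stability \cite{cull}.

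For a general $f$, a sufficient condition for $q_{w^{(t)}}\to q^*$ is that $\delta(\gamma)>0$ for all $\gamma\ne0$. Indeed, (\ref{eq:descent}) then shows that $\sum_kw_k^{(t)}\delta(\gamma_k(w^{(t)}))\to0$, and Lemma \ref{lem:limit} applies.

\subsection{On the assumption of positivity}

A weight equal to zero remains zero, so the boundary contains fixed points that are not optimal. This difficulty was pointed out in \cite{ahm}. Theorem \ref{th:main}(i) shows that no orbit starting in $\Dint$ converges to one of them, and that optimal points on the boundary are found as well. The algorithm still minimizes over the convex hull only. Projections that need negative weights are outside its scope.

\section{Concluding remarks}

We determined the threshold for local stability of the geometrical algorithm. For the sigmoid and independent basis points, we also determined exactly which learning rates give global convergence for all data points. For an individual data point, the global behavior between $2/\Lambda$ and $2/\lambda(w^*)$ remains open, as does the description of all functions $f$ for which Theorem \ref{th:main} holds.

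\appendix
\section{Appendix: Proof of Theorem \ref{th:main}}

For $w\in\Dint$, we write $w'=T(w)$ and $Z=Z(w)$. The symbols $\E$ and $\E'$ denote averages over $k$ with weights $w$ and $w'$. Thus $Z\,\E'[u]=\E[f(\gamma(w))u]$ for every $u\in\R^K$, where functions act componentwise. For the sigmoid, the condition $f'(0)\le2/\Lambda$ reads $\beta\Lambda\le4$.

\subsection{Change of the divergence in one step}

The first inequality of the next lemma comes from the descent lemma of \cite{bbt,lfn}. The second is the entropic case of the Bregman cocoercivity inequality \cite[Lemma 3]{deh}.

\begin{lemma}\label{lem:smooth}
With $\delta$ as in (\ref{eq:delta}),
\begin{equation}\label{eq:descent}
 Z\,\big(F(w)-F(w')\big)\ge\E[\delta(\gamma(w))].
\end{equation}
Moreover, for $0<\alpha\le1/\Lambda$,
\begin{equation}\label{eq:coco}
 \alpha\big(F(w)-F(w')\big)\ge\log\E\big[e^{\alpha(\gamma(w)-\gamma(w'))}\big].
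\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:Lambda}), the function $\Lambda\sum_kw_k\log w_k-F(w)$ is convex on $\Dint$. Its tangent inequality and (\ref{eq:dF}) give
\begin{equation}\label{eq:rel}
 F(w)-F(z)\ge\sum_kz_k\gamma_k(w)-\Lambda\,\KL(z\|w),\qquad z\in\Dint .
\end{equation}
Take $z=w'$, and abbreviate $\gamma=\gamma(w)$ and $f=f(\gamma)$. Since $\E[\gamma]=0$ and $Z\log Z\ge Z-1$,
\[
 Z\,\E'[\gamma]=\E[\gamma(f-1)],\qquad
 Z\,\KL(w'\|w)=\E[f\log f]-Z\log Z\le\E[f\log f-f+1].
\]
This proves (\ref{eq:descent}).

Next, add $F(z)-F(w')\ge-\sum_kz_k\gamma_k(w')$, which is Lemma \ref{lem:basic}(b), to (\ref{eq:rel}). With $u=\alpha(\gamma(w)-\gamma(w'))$, we obtain
\[
 \alpha\big(F(w)-F(w')\big)\ge\sum_kz_ku_k-\KL(z\|w).
\]
The choice $z_k\propto w_ke^{u_k}$ gives (\ref{eq:coco}).
\end{proof}

\subsection{Two inequalities for the sigmoid}

For $x\in\R$, put $\tau=\tanh x$ and $B=B(x)=2\log\cosh x=-\log(1-\tau^2)$. The function $\chi$ in (\ref{eq:V}) is odd and increasing, and
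\begin{equation}\label{eq:chi}
 \chi(x)=\tau B+2\tau-2x=\sum_{j\ge1}\frac{\tau^{2j+1}}{j(2j+1)} .
\end{equation}
Since $B=\sum_{j\ge1}\tau^{2j}/j$ and $\sum_{j\ge1}1/(j(2j+1))=2-2\log2<2/3$, we have
\begin{equation}\label{eq:chibound}
 \tfrac13|\tau|^3\le|\chi(x)|\le\tfrac23|\tau|^3,\qquad |\chi(x)|\le\tfrac13|\tau|B .
\end{equation}
Define
\[
 h(x)=\chi(x)+\tfrac58\,\chi(x)_+^2 .
\]
This function is increasing. It is $C^2$, because $\chi$ has a triple zero at the origin.

\begin{lemma}\label{lem:scalar}
For all $x,y\in\R$, with $\tau$ and $B$ evaluated at $x$,
\begin{gather}
 h(y)\le h(x)+\frac5{12}\,(y-x+B)_+^2,\label{eq:s1}\\
 (1+\tau)\Big(1+\frac{B-x}2-\frac{h(x)}4\Big)\ge1+\frac x2+\frac{\chi(x)}4+\frac{\chi(x)^2}{16}.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{proof}
We first show that $h'\le B$ and $h''\le4/5$ on $\R$. We have
\[
 \chi'=Be^{-B},\qquad \chi''=2\tau e^{-B}(1-B).
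\]
By (\ref{eq:chibound}), $h'=Be^{-B}(1+\frac54\chi_+)\le Be^{-B}(1+B)\le B$. For $x\le0$,
\[
 h''=2|\tau|e^{-B}(B-1)\le2e^{-2}<\tfrac45 .
\]
For $x>0$, the inequality $B\le2\sinh(B/2)=\tau^2e^{B/2}$ gives $\chi'\le\tau^2\sqrt{1-\tau^2}\le\tau/2$. Hence $(\chi')^2\le2\tau e^{-B}\cdot B/4$. Also $\chi\chi''\le2\tau e^{-B}\cdot B/3$ by (\ref{eq:chibound}). Therefore
\begin{align*}
 h''=\chi''+\tfrac54\chi\chi''+\tfrac54(\chi')^2
 &\le2\tau e^{-B}\big(1-B+\tfrac5{12}B+\tfrac5{16}B\big)\\
 &\le2\tau(1-\tau^2)\le\frac4{3\sqrt3}<\frac45 .
\end{align*}

If $y\le x$, then (\ref{eq:s1}) follows from monotonicity. If $u=y-x>0$, Taylor's formula gives
\[
 h(y)-h(x)\le Bu+\tfrac25u^2=\tfrac5{12}(u+B)^2-\tfrac1{60}(u-5B)^2,
\]
which proves (\ref{eq:s1}).

For (\ref{eq:s2}), we read off from (\ref{eq:chi}) that
\[
 \frac x2+\frac\chi4=\frac\tau2\Big(1+\frac B2\Big),\qquad
 1+\frac{B-x}2-\frac\chi4=\Big(1-\frac\tau2\Big)\Big(1+\frac B2\Big).
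\]
Consequently
\begin{equation}\label{eq:identity}
 (1+\tau)\Big(1+\frac{B-x}2-\frac\chi4\Big)=1+\frac x2+\frac\chi4+\frac\sigma4,
 \qquad \sigma=(2-\tau^2)B-2\tau^2 .
\end{equation}
We claim that $\sigma\ge\frac32\chi^2$. Both sides are even in $\tau$ and vanish at $\tau=0$. For $0\le\tau<1$, (\ref{eq:chibound}) gives
\[
 \frac{d\sigma}{d\tau}=2\tau(e^B-1-B)\ge\tau B^2\ge3\chi B=\frac{d}{d\tau}\Big(\frac32\chi^2\Big),
\]
which proves the claim. Replacing $\chi$ by $h$ on the left of (\ref{eq:identity}) lowers that side by $\frac5{32}(1+\tau)\chi_+^2\le\frac5{16}\chi^2$. Since $\frac38-\frac5{16}=\frac1{16}$, we obtain (\ref{eq:s2}).
\end{proof}

\subsection{The Lyapunov function}

\begin{lemma}\label{lem:lyap}
Let $f$ be the sigmoid with $\beta\Lambda\le4$. For every $w\in\Dint$,
\[
 V(w)-V(w')\ge\frac1{16\beta}\sum_kw_k\,\chi\Big(\frac{\beta\gamma_k(w)}2\Big)^2 .
\]
\end{lemma}

\begin{proof}
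Put
\[
 x_k=\frac\beta2\gamma_k(w),\qquad y_k=-\frac\beta2\gamma_k(w'),\qquad X_k=\frac{y_k-x_k+B(x_k)}2,
\]
and
\[
 m=\frac14\E[\chi(x)],\qquad m'=\frac14\E'[\chi(y)],\qquad W=\frac\beta4\big(V(w)-V(w')\big).
\]
Lemma \ref{lem:basic}(a) gives $\E[x]=\E'[y]=0$. Since $\chi$ is odd, $W=\frac\beta4(F(w)-F(w'))-m-m'$. Also $f(\gamma_k(w))=1+\tanh x_k=e^{x_k-B(x_k)/2}$. Hence (\ref{eq:coco}) with $\alpha=\beta/4$ yields
\begin{equation}\label{eq:L1}
 e^{W+m}\ge\E\big[e^{(x+y)/2-m'}\big]=Z\,\E'\big[e^{X-m'}\big].
\end{equation}

We use the elementary inequalities $e^u\ge1+u+\frac12u_+^2$ and
\[
 X_+^2\le\big((X-m')_++m'_+\big)^2\le\tfrac65(X-m')_+^2+6(m'_+)^2 .
\]
They give
\[
 e^{X-m'}\ge1+X+\tfrac5{12}X_+^2-m'-\tfrac52(m'_+)^2 .
\]
Jensen's inequality, followed by (\ref{eq:s1}), gives
\[
 m'+\tfrac52(m'_+)^2\le\tfrac14\E'[h(y)]\le\E'\big[\tfrac14h(x)+\tfrac5{12}X_+^2\big].
\]
Combining the last two displays and using $\E'[y]=0$, we get
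\[
 \E'\big[e^{X-m'}\big]\ge\E'\Big[1+\frac{B(x)-x}2-\frac{h(x)}4\Big].
\]
The right hand side no longer contains $y$. Multiply by $Z$, and apply (\ref{eq:L1}), (\ref{eq:s2}) and $\E[x]=0$. The result is
\[
 e^{W+m}\ge1+m+s,\qquad s=\tfrac1{16}\E[\chi(x)^2].
\]

By Jensen's inequality and (\ref{eq:chibound}), $m^2\le s\le1/36$. Thus $e^{|m|}\le e^{1/6}<6/5$, and $e^m\le1+m+\frac35s$ by Taylor's formula. It follows that
\[
 e^W\ge1+\tfrac25se^{-m}\ge1+\tfrac13s .
\]
Since $s\le1/36$, this implies $W\ge s/4$, which is the assertion.
\end{proof}

\subsection{Convergence to the projection}

The next lemma holds for every function $f$ allowed in (\ref{eq:alg}).

\begin{lemma}\label{lem:limit}
Suppose that every cluster point $\bar w$ of $(w^{(t)})$ satisfies $\bar w_k\gamma_k(\bar w)=0$ for all $k$. Then $q_{w^{(t)}}\to q^*$.
\end{lemma}

\begin{proof}
Every cluster point satisfies $Z(\bar w)=1$ and $T(\bar w)=\bar w$. By compactness and continuity, $Z(w^{(t)})\to1$ and $w^{(t+1)}-w^{(t)}\to0$.

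By Lemma \ref{lem:basic}(b), $q_{\bar w}$ minimizes $D(\cdot,q)$ on the convex hull of $\{p_k:\bar w_k>0\}$. Each such hull has a unique minimizer, so the bounded sequence $\eta(q_{w^{(t)}})$ has finitely many cluster points. Its increments tend to zero, and hence it converges. Thus each $\gamma_k(w^{(t)})$ has a limit $\bar\gamma_k$.

If $\bar\gamma_k>0$, then $w_k^{(t+1)}/w_k^{(t)}\to f(\bar\gamma_k)>1$, which contradicts $0<w_k^{(t)}\le1$. So $\bar\gamma_k\le0$ for all $k$, and the limit point is $q^*$ by Lemma \ref{lem:basic}(c).
\end{proof}

From now on, $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line. We write
\[
 \gamma_k^{(t)}=\gamma_k(w^{(t)}),\quad
 \epsilon_t=F(w^{(t)})-F^*,\quad
 V_t=V(w^{(t)})-F^*,\quad
 r_t=\sum_kw_k^{(t)}\big(\gamma_k^{(t)}\big)^2 .
\]

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
The functions $\gamma_k$ are bounded on $\Delta$. Hence Lemma \ref{lem:lyap} and (\ref{eq:chibound}) give
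\begin{equation}\label{eq:six}
 \sum_kw_k^{(t)}\big(\gamma_k^{(t)}\big)^6\le C\,(V_t-V_{t+1}).
\end{equation}
Since $V$ is bounded on $\Delta$, the left hand side tends to zero. Lemma \ref{lem:limit} applies.
\end{proof}

\subsection{Convergence of the weights and the rate}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Put $a=\beta/2<2/\Lambda$. By part (i), $\epsilon_t\to0$.

\emph{Comparison of $V_t$ and $\epsilon_t$.}
On the compact convex hull, $\phi$ is strongly convex and $\gamma_k$ is a Lipschitz function of $\eta$. Lemma \ref{lem:basic}(d) therefore gives
\begin{equation}\label{eq:growth}
 \|\eta(q_{w^{(t)}})-\eta(q^*)\|\le C\sqrt{\epsilon_t},\qquad
 |\gamma_k^{(t)}-\gamma_k^*|\le C\sqrt{\epsilon_t},\qquad
 \sum_kw_k^{(t)}|\gamma_k^*|\le\epsilon_t .
\end{equation}
It follows that $\sum_kw_k^{(t)}|\gamma_k^{(t)}|^3\le C\epsilon_t$. Since $\gamma_k^*\le0$, we also have $(\gamma_k^{(t)})_+^3\le C\epsilon_t^{3/2}$. Now $\chi(x)$ has the sign of $x$, and $|\chi(x)|\le|x|^3$. Hence $\epsilon_t-C\epsilon_t^{3/2}\le V_t\le C\epsilon_t$, and so
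\begin{equation}\label{eq:equiv}
 \tfrac12\epsilon_t\le V_t\le C\epsilon_t\qquad\text{for large }t.
\end{equation}

\emph{Summability of $r_t$.}
We have $\delta(\gamma)=a(1-a\Lambda/2)\gamma^2+O(|\gamma|^3)$, with a positive leading coefficient. Hence $\delta(\gamma)\ge c\gamma^2-C\gamma^6$ on a bounded interval containing all values of the $\gamma_k$. Also, $Z$ lies between two positive constants. By (\ref{eq:descent}) and (\ref{eq:six}),
\[
 c\,r_t\le(\epsilon_t-\epsilon_{t+1})+C\,(V_t-V_{t+1}).
\]
Summing and using (\ref{eq:equiv}), we obtain
\begin{equation}\label{eq:tail}
 \sum_{j\ge t}r_j\le C\epsilon_t\qquad\text{for large }t.
\end{equation}

\emph{Convergence of the weights.}
For an optimal weight $z$, let $L_t=\KL(z\|w^{(t)})$. We have $\log(1+\tanh x)=x-\log\cosh x\ge x-x^2/2$. With $x_k=a\gamma_k$, we also have $\log Z\le\E[\tanh x-x]\le\E[x^2]/2$. Together with Lemma \ref{lem:basic}(b), these give
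\begin{equation}\label{eq:fejer}
\begin{aligned}
 L_{t+1}-L_t&=\log Z(w^{(t)})-\sum_kz_k\log f(\gamma_k^{(t)})\\
 &\le-a\epsilon_t+\frac{a^2}2\Big(r_t+\sum_kz_k\big(\gamma_k^{(t)}\big)^2\Big).
\end{aligned}
\end{equation}
Take $z$ to be a cluster point of $(w^{(t)})$. It is optimal by part (i), and $\liminf L_t=0$. By Pinsker's inequality, for every sufficiently small $\rho>0$, the condition $L_t\le\rho$ implies $z_k\le2w_k^{(t)}$ for all $k$. Then (\ref{eq:fejer}) gives
\[
 L_{t+1}\le L_t-a\epsilon_t+\tfrac32a^2r_t .
\]
By (\ref{eq:tail}), we can choose $t_0$ with $L_{t_0}+\frac32a^2\sum_{j\ge t_0}r_j\le\rho$. Induction shows that $L_t\le\rho$ for all $t\ge t_0$, and summation shows that $\sum_t\epsilon_t<\infty$. As $\rho$ is arbitrarily small, $w^{(t)}\to z$.

The sequence $V_t$ is nonincreasing, and by (\ref{eq:equiv}) it is nonnegative and summable. Hence $V_t=o(1/t)$, and so $\epsilon_t=o(1/t)$.

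\emph{Geometric decay.}
Let $J=\{k:\gamma_k^*=0\}$, and now let $z$ be an optimal weight with support $J$. A positive optimal weight has this property, by Lemma \ref{lem:basic}(a),(c). By (\ref{eq:growth}), $\sum_kz_k(\gamma_k^{(t)})^2\le C\epsilon_t$, which is summable. So (\ref{eq:fejer}) shows that $L_t$ is bounded, and therefore $w_k^{(t)}\ge c$ for $k\in J$. For $k\notin J$, we have $|\gamma_k^{(t)}|\ge c$ when $t$ is large. Thus, for large $t$,
\[
 r_t\ge c\,(\Gamma_t^2+\omega_t),\qquad
 \Gamma_t=\max_{k\in J}|\gamma_k^{(t)}|,\qquad
 \omega_t=\sum_{k\notin J}w_k^{(t)} .
\]

Consider the vector $\xi_t=\sum_{k\in J}w_k^{(t)}(\eta(p_k)-\eta(q^*))$. It differs from $\eta(q_{w^{(t)}})-\eta(q^*)$ by $O(\omega_t)$, so its norm is at most $C(\sqrt{\epsilon_t}+\omega_t)$. Since $z$ is supported on $J$, the vector $\xi_t$ lies in the image of the fixed linear map $v\mapsto\sum_kv_k\eta(p_k)$, restricted to those $v\in\Tan$ that are supported on $J$. It therefore has such a preimage $v$ with $\|v\|_1\le C(\sqrt{\epsilon_t}+\omega_t)$. By convexity of $F$ and (\ref{eq:gamma}),
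\begin{align*}
 \epsilon_t&\le\ip{\theta(q_{w^{(t)}})-\theta(q)}{\eta(q_{w^{(t)}})-\eta(q^*)}\\
 &\le-\sum_{k\in J}v_k\gamma_k^{(t)}+C\omega_t
 \le C\big(\Gamma_t\sqrt{\epsilon_t}+\omega_t\big).
\end{align*}
Hence $\epsilon_t\le C(\Gamma_t^2+\omega_t)\le Cr_t$ for large $t$. By (\ref{eq:tail}), the tails $s_t=\sum_{j\ge t}\epsilon_j$ then satisfy $s_t\le C\epsilon_t=C(s_t-s_{t+1})$. So $s_t$ decays geometrically, and so does $\epsilon_t\le s_t$.
\end{proof}

\subsection{Failure above the threshold}

Instability alone does not exclude convergence, because an orbit could leave a neighborhood of the solution and return later. We follow the scheme used to show that gradient methods avoid saddle points \cite{lee}. It requires that preimages of null sets be null, which we verify for almost every data point.

\begin{lemma}\label{lem:null}
Let $f$ be the sigmoid, and let the basis points be independent. For almost every $z\in\Dint$, the map $T$ associated with the data point $q=q_z$ has a nonsingular derivative almost everywhere in $\Dint$.
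\end{lemma}

\begin{proof}
Fix $w\in\Dint\setminus\mathbb{Q}^K$. Put $\gamma=\gamma(w)$ and $b_k=(\log f)'(\gamma_k)=\beta/(1+e^{\beta\gamma_k})$. By (\ref{eq:dgamma}), the derivative of $\log(w_kf(\gamma_k(w)))$ in the direction $v$ is
\[
 \ell_k(v)=\frac{v_k}{w_k}-b_k\Big(H_w(e_k-w,v)+\sum_lv_l\gamma_l\Big).
\]
The logarithms of the ratios of weights are coordinates on $\Dint$. Hence the derivative of $T$ at $w$ is singular exactly when the map $v\mapsto(\ell_k(v)-\ell_K(v))_{k<K}$ is singular. In a fixed basis of $\Tan$, the determinant of this map is a polynomial $Q(\gamma,b)$ whose coefficients do not depend on $q$. Its degree in each $b_k$ is at most $K$, and $Q(\gamma,0)$ is a nonzero constant.

Substituting the expression for $b$, we obtain
\[
 Q(\gamma,b(\gamma))\prod_k(1+e^{\beta\gamma_k})^K
 =\sum_{\nu\in\{0,\dots,K\}^K}Q_\nu(\gamma)\,e^{\beta\ip{\nu}{\gamma}},
\]
where the $Q_\nu$ are polynomials and $Q_{(K,\dots,K)}=Q(\gamma,0)$. Regard $\gamma$ as a free variable in the hyperplane $\Pi=\{\gamma:\sum_kw_k\gamma_k=0\}$. Since $w\notin\mathbb{Q}^K$, no nonzero integer vector is parallel to $w$. So the linear forms $\ip{\nu}{\gamma}$ are distinct on $\Pi$, and they remain distinct on a suitable line in $\Pi$ through the origin. Exponentials with distinct real exponents are linearly independent over polynomials. Hence the analytic function $Q(\gamma,b(\gamma))$ is not identically zero on $\Pi$, and its zero set in $\Pi$ is null.

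Now let $q=q_z$, and consider the map $z\mapsto\gamma(w)$ from $\Dint$ to $\Pi$. Its derivative in the direction $v\ne0$ has components $\dot\gamma_k=H_z(e_k-w,v)$. By independence, $\sum_kv_k\dot\gamma_k=H_z(v,v)>0$. Both spaces have dimension $K-1$, so the map is a local diffeomorphism. Therefore the derivative of $T$ at our fixed $w$ is nonsingular for almost every $z$.

The set of singular pairs $(w,z)$ is closed in $\Dint\times\Dint$, and Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
The set $\{z\in\Dint:f'(0)\lambda(z)>2\}$ is open and nonempty. Choose in it a point $z$ for which the conclusion of Lemma \ref{lem:null} holds, and let $q=q_z$. Then $z$ is the unique optimal weight.

By Theorem \ref{th:local}, there is a neighborhood $U$ of $z$ such that the set $N$ of points whose orbits stay in $U$ is null. The map $T$ is a local diffeomorphism on an open subset of $\Dint$ of full measure, so preimages of null sets under $T$ are null. If $q_{w^{(t)}}\to q^*$, then $w^{(t)}\to z$ by independence. Hence $w^{(0)}$ belongs to the null set $\bigcup_{t\ge0}T^{-t}(N)$.
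\end{proof}

\end{document}
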